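\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{nt}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\phi}{\varphi}

\title{Sharp Bounds for the Impact of Negative Markov-Switching Interest Rates on Optimal Capital Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An insurer keeps a Brownian surplus with drift $\mu>0$ and volatility $\sigma$ non-negative by capital injections. The interest rate is driven by an independent finite Markov chain under which a perpetuity has a finite price. We fix the rates of the $n$ negative regimes and leave all other regimes and all switching intensities free. We determine the exact supremum of the value function, and we characterise through Catalan numbers the rates for which injecting only at zero is optimal in every such model. Given $n$ and a floor for the rates, we also determine the exact supremum of each ordered optimal barrier. All suprema are approached by explicit cyclic chains. With one negative regime of rate $\delta_1$, the sharp bound on the barrier is $\frac{\sigma^2}{2\mu}\ln^+\frac{\sigma^2|\delta_1|}{2\mu^2}$. For a floor below $-\mu^2/(2\sigma^2)$, the worst-case optimal cost grows linearly in $n$, while that of injecting only at zero grows exponentially.

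\medskip\noindent
{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60G40, 60J27, 91G05.
\end{abstract}

\section{Introduction}
From 2014 to 2022 the deposit rate of the European Central Bank was negative. Such an episode shows which negative levels a rate can reach. It says little about how often these episodes occur or how long they typically last. But how much can negative rates cost an insurer if only their levels are known? And how large a reserve can they justify?

Eisenberg and Kr\"uhner \cite{ek} minimise the expected discounted capital injections for a Brownian surplus when the rate switches between two values $\delta_1\le0<\delta_2$. They show that a barrier strategy is optimal and that the barrier in the negative regime can be strictly positive. The barrier is obtained by a recursion and depends on the intensities in a complicated way. They also point out that the difficulty grows with the number of regimes.

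Later work has established barrier strategies for dividends and injections in regime-switching L\'evy models with positive discount rates, see for instance Wang et al.\ \cite{wyy} and Mata L\'opez et al.\ \cite{mnpy}. Xu et al.\ \cite{xxz} study early injections caused by deterministic rising financing costs. We know of no earlier sharp bound on the optimal cost or barrier that is free of the intensities.

The closest result of this kind concerns bond prices. Up to an exponential factor these are phase-type survival functions, see Ahmad and Bladt \cite{ab}. He et al.\ \cite{hhht}, building on O'Cinneide \cite{oc} and Yao \cite{yao}, show that a phase-type law is dominated by an Erlang law of the same order. For $N$ regimes, rates at least $-\rho$ and a finite perpetuity price, this bounds the price of a bond with maturity $t$ by $\sum_{k<N}(\rho t)^k/k!$. However, bond prices determine the cost only of strategies that ignore the chain, and the optimal strategy reacts to it.

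In this paper we keep the Brownian surplus and the standing assumption of \cite{ek}, which says that a perpetuity has a finite price. We allow any finite chain with $n$ negative regimes, and we prove the following.
\begin{itemize}
\item For prescribed negative rates we find the exact suprema of the bond prices, of the cost of injecting only at zero, and of the value function. We also decide when injecting only at zero is optimal for all intensities (Proposition~\ref{p:bond}, Theorems~\ref{t:minimal} and~\ref{t:main}(a)).
\item For a prescribed floor on the rates we find the exact supremum of the $k$th smallest barrier among the negative regimes, for every $k$ (Theorem~\ref{t:main}(b)).
\item For a fixed floor we determine the worst-case cost and barrier up to a bounded error as $n\to\infty$ (Theorem~\ref{t:growth}).
\end{itemize}
None of these bounds depends on the number of non-negative regimes. For the barrier, the exact supremum is obtained in terms of the floor. If unequal negative rates are prescribed individually, we only give upper and lower bounds (Remark~\ref{r:open}).

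The lower bounds come from one family of examples. The chain starts at the most negative rate and visits the others in increasing order, staying in each almost as long as the standing assumption permits. The upper bounds come from ranking the regimes of an arbitrary chain by the price of the perpetuity.

Section 2 introduces the model and these examples. Section 3 treats the minimal-amount strategy first, and then a recursion which gives the worst case under optimal control. Standard material is collected in the Appendix.

\section{Model Setup}
The surplus is $X_t=x+\mu t+\sigma W_t$, where $\mu,\sigma>0$ and $W$ is a standard Brownian motion. Let $J$ be an independent Markov chain with finite state space $\mathcal S$ and generator $Q$. We use the augmented filtration of $(W,J)$. In regime $j$ the interest rate is $\delta_j\in\mathbb R$, and different regimes may carry the same rate. The discount factor is
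\[
D_t:=\exp\Big(-\int_0^t\delta_{J_s}\md s\Big),\qquad D_\infty:=0 .
\]
A strategy $Y$ is admissible if it is adapted, right-continuous and non-decreasing, with $Y_{0-}=0$ and $X+Y\ge0$. For $x\ge0$ put
\[
V^Y(x,i):=\E_{x,i}\Big[\int_{[0,\infty)}D_t\md Y_t\Big],\qquad V(x,i):=\inf_YV^Y(x,i).
\]
The barrier strategy with levels $c\in[0,\infty)^{\mathcal S}$ is $Y^c_t:=\sup_{s\le t}(c_{J_s}-X_s)^+$. As in \cite{ek}, $Y^0$ is called the minimal-amount strategy, and $V^0$ is its return function.

Let $G:=Q-{\rm diag}(\delta)$. The bond prices are $P_i(t):=\E_i[D_t]=(e^{tG}\one)(i)$. Every model in this paper satisfies the following.

\medskip\noindent
\textbf{Assumption:} The perpetuity price $h(i):=\int_0^\infty P_i(t)\md t$ is finite for all $i\in\mathcal S$.

\medskip\noindent
Since $e^{tG}$ has non-negative entries, this holds if and only if all eigenvalues of $G$ have negative real part. Then
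\begin{equation}\label{e:Gh}
h>0,\qquad Gh=-\one,\qquad G\one=-\delta .
\end{equation}
For two regimes with rates $\delta_1\le0<\delta_2$ and intensities $\lambda_1,\lambda_2$, the Assumption is exactly the condition $\delta_1>-\lambda_1\delta_2/(\lambda_2+\delta_2)$ of \cite{ek}.

\begin{nt}\leavevmode
\begin{itemize}
\item We measure money in units of $\sigma^2/(2\mu)$ and time in units of $\sigma^2/(2\mu^2)$. Then $\mu=1$ and $\sigma^2=2$, and a rate $\delta$ becomes $\sigma^2\delta/(2\mu^2)$. These units are used from now on, except in Corollary~\ref{c:one} and Example~\ref{ex}. The generator of $X$ is $\LL f:=f''+f'$.
\item $R$ denotes a multiset of $n\ge1$ positive numbers. The class $\M(R)$ consists of all models with exactly $n$ negative regimes, whose rates are $-\rho$, $\rho\in R$.
\item $\pi_k=\pi_k(R)$ is the product of the $k$ largest elements of $R$, with $\pi_0=1$ and $\pi_k=0$ for $k>n$. The Catalan numbers are $C_k:=\frac1{k+1}\binom{2k}k$.
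\item With $\tau_0:=\inf\{t:X_t\le0\}$, we set
\[
u(x,i):=\inf_{\tau\le\tau_0}\E_{x,i}[D_\tau],\qquad u^0(x,i):=\E_{x,i}[D_{\tau_0}],
\]
where the infimum is over stopping times.
\end{itemize}
\end{nt}

The next statement is the classical link between singular control and optimal stopping, see \cite{ks,ekk}. Its proof is given in the Appendix.

\begin{prop}\label{p:basic}
\begin{enumerate}
\item[(a)] $\sup_tD_t$ is integrable and $D_t\to0$ a.s. The function $u(\cdot,i)$ is continuous and non-increasing, with $u(0,i)=1$ and limit $0$ at infinity.
\item[(b)] For every stopping time $\tau\le\tau_0$ we have $u(x,i)\le\E_{x,i}[D_\tau u(X_\tau,J_\tau);\tau<\infty]$.
\item[(c)] Let $b_i:=\max\{x:u(x,i)=1\}$. Then $Y^b$ is optimal, $b_i=0$ if $\delta_i\ge0$, and
\[
V(x,i)=\int_x^\infty u(y,i)\md y,\qquad V^0(x,i)=\int_x^\infty u^0(y,i)\md y .
\]
\end{enumerate}
\end{prop}

We call $b_i$ the optimal barrier of regime $i$. The following models will turn out to be extremal.

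\begin{Def}\label{d:ladder}
Write $R$ as $\rho_1\le\dots\le\rho_n$ and let $\varepsilon>0$. The \emph{$\varepsilon$-ladder} has regimes $0,1,\dots,n$. Regime $k\ge1$ has rate $-\rho_k$ and switches to $k-1$ with intensity $\rho_k+\varepsilon$. Regime $0$ has rate $\varepsilon$ and switches to $n$ with an intensity $\eta\in(0,\varepsilon^2]$ so small that the Assumption holds.
\end{Def}

Such an $\eta$ exists, because for $\eta=0$ the matrix $G$ is triangular with all diagonal entries equal to $-\varepsilon$. Ladders are irreducible, and for $n=1$ they are two-state models of the kind studied in \cite{ek}.

\section{The Worst-Case Value Function and Barrier}
In all proofs of upper bounds we label the negative regimes $1,\dots,n$ so that
\begin{equation}\label{e:order}
h(1)\le h(2)\le\dots\le h(n).
\end{equation}
We write $\rho_k:=-\delta_k$ and $R_k:=\{\rho_1,\dots,\rho_k\}$, with $R_0=\emptyset$. The $\rho_k$ need not be monotone in this labelling. Define functions on $\mathcal S$ by
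\[
g_0:=1,\qquad g_k:=\min\{1,h/h(k)\}\quad(1\le k\le n),\qquad g_{n+1}:=0 .
\]
For real numbers $a_0,\dots,a_n$ put
\[
\langle a\rangle:=\sum_{k=0}^n(g_k-g_{k+1})a_k=a_0+\sum_{k=1}^n(a_k-a_{k-1})g_k .
\]

\begin{lem}\label{l:average}
For every $j\in\mathcal S$, the number $\langle a\rangle(j)$ is a convex combination of $a_0,\dots,a_n$. At the negative regime $k$ only $a_k,\dots,a_n$ occur. If $0\le a_0\le\dots\le a_n$, then
\[
G\langle a\rangle(k)\le\rho_ka_{k-1}\quad(1\le k\le n),\qquad G\langle a\rangle(j)\le0\quad\text{if }\delta_j\ge0 .
\]
\end{lem}
\begin{proof}
The first two claims follow from $g_0\ge\dots\ge g_{n+1}$ and $g_0(k)=\dots=g_k(k)=1$.

The off-diagonal entries of $G$ are non-negative. Hence $f\le\tilde f$ and $f(j)=\tilde f(j)$ imply $Gf(j)\le G\tilde f(j)$. For $1\le l\le n$, compare $g_l$ with $h/h(l)$ and with $\one$. By \eqref{e:Gh},
\[
Gg_l(j)\le0\ \text{ if }h(j)\le h(l),\qquad Gg_l(j)\le-\delta_j\ \text{ if }h(j)\ge h(l).
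\]
Also $Gg_0=-\delta$. So all $Gg_l(j)$ are non-positive if $\delta_j\ge0$. At the negative regime $k$ we have $Gg_l(k)\le\rho_k$ for $l<k$ and $Gg_l(k)\le0$ for $l\ge k$. Sum these inequalities with the non-negative weights $a_0,a_1-a_0,\dots,a_n-a_{n-1}$.
\end{proof}

\subsection{Worst-case performance of the minimal-amount strategy}
We begin with bond prices. The following bound improves the Erlang bound from the Introduction in two ways: it ignores the non-negative regimes, and it uses each negative rate separately.

\begin{prop}\label{p:bond}
Every model in $\M(R)$ satisfies
\[
P_i(t)\le p_R(t):=\sum_{k=0}^n\pi_k\frac{t^k}{k!},\qquad i\in\mathcal S,\ t\ge0 .
\]
In the $\varepsilon$-ladder, $P_n(t)\to p_R(t)$ as $\varepsilon\to0$.
\end{prop}
\begin{proof}
Let $p_k:=p_{R_k}$, with $p_0=1$. The coefficient $\pi_l(R_k)$ is non-decreasing in $k$, and $\pi_{l+1}(R_k)\ge\rho_k\pi_l(R_{k-1})$. Thus $p_k$ and $p_k'$ are non-decreasing in $k$, and $p_k'\ge\rho_kp_{k-1}$.

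Put $F(t):=\langle p(t)\rangle$. By Lemma~\ref{l:average},
\[
F'(t)(k)\ge p_k'(t)\ge\rho_kp_{k-1}(t)\ge GF(t)(k)
\]
at the negative regime $k$, and $F'\ge0\ge GF$ at all other regimes. So $s\mapsto e^{(t-s)G}F(s)$ is non-decreasing on $[0,t]$. Since $F(0)=\one$, we get $e^{tG}\one\le F(t)\le p_R(t)\one$.

For the ladder, $G$ converges to the matrix $G_0$ given by $G_0f(k)=\rho_kf(k-1)$ for $k\ge1$ and $G_0f(0)=0$. It satisfies $(G_0^l\one)(n)=\pi_l$ for all $l$.
\end{proof}

\begin{thm}\label{t:minimal}
We have
\[
\sup_{\M(R)}\max_iV^0(0,i)=\sum_{k=0}^nC_k\pi_k .
\]
Moreover, $V=V^0$ holds in every model of $\M(R)$ if and only if
\begin{equation}\label{e:catalan}
\sum_{k=1}^nC_{k-1}\pi_k\le1 .
\end{equation}
\end{thm}
\begin{proof}
Let $m_k(x):=\E_x[\tau_0^k;\tau_0<\infty]/k!$. For $|z|<1/4$, the transform of the Brownian passage time is
\[
\sum_{k\ge0}m_k(x)z^k=e^{-A(z)x},\qquad A(z):=\frac{1+\sqrt{1-4z}}2 .
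\]
Here $A^2-A=-z$, $1/A=\sum_{k\ge0}C_kz^k$ and $A=1-\sum_{k\ge1}C_{k-1}z^k$. Comparing coefficients gives $m_0(x)=e^{-x}$, $\int_0^\infty m_k=C_k$ and, for $k\ge1$,
\[
\LL m_k=-m_{k-1},\qquad m_k(0)=0,\qquad m_k'(0)=C_{k-1}.
\]
Put $f:=\sum_k\pi_km_k$. By independence, $u^0(x,i)=\E_x[P_i(\tau_0);\tau_0<\infty]$. Proposition~\ref{p:bond} gives $u^0(x,i)\le f(x)$, and by dominated convergence $u^0(x,n)\to f(x)$ along the ladders. Integration over $x$ proves the first claim.

We have $f(0)=1$, and \eqref{e:catalan} says that $f'(0)\le0$. Suppose it holds. Since $(f'+f)'=\LL f\le0$, we get $f'+f\le1$ and hence $f\le1$. So $u^0\le1$. For $\tau\le\tau_0$, the strong Markov property yields
\[
\E_{x,i}[D_\tau]\ge\E_{x,i}[D_\tau u^0(X_\tau,J_\tau);\tau<\infty]=u^0(x,i).
\]
Thus $u=u^0$ and $V=V^0$.

If \eqref{e:catalan} fails, then $\int_0^af>a$ for some $a>0$. In a ladder with small $\varepsilon$ we get $\int_0^au^0(\cdot,n)>a\ge\int_0^au(\cdot,n)$. As $u^0\ge u$, this gives $V^0(0,n)>V(0,n)$.
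\end{proof}

\subsection{Recursion}
We now construct the candidates for the worst case under optimal control. Formally, each step is the negative-rate step of the recursion in \cite{ek} at the borderline intensity $\lambda_1=-\delta_1$.

\subsubsection{A single step}
Let $\phi:[0,\infty)\to[0,1]$ be continuous, non-increasing and bounded by a polynomial times $e^{-x}$. For $\rho>0$ define
\begin{align}
w[\phi](x)&:=e^{-x}+\int_0^xe^{s-x}\phi(s)\md s,\notag\\
U[\phi](x)&:=\int_x^\infty w[\phi](y)\md y=e^{-x}+\int_0^\infty\min\{1,e^{s-x}\}\phi(s)\md s,\label{e:U}\\
T_\rho\phi&:=\min\{1,\rho\,U[\phi]\}.\notag
\end{align}
Then $T_\rho\phi$ has the same properties as $\phi$, and all three maps are monotone in $\phi$. The value $w[\phi](x)$ is an average of $1$ and of the values of $\phi$ on $[0,x]$. Hence $w=w[\phi]$ and $U=U[\phi]$ satisfy $\phi\le w\le1$, $w>0$ and
\begin{equation}\label{e:ode}
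w(0)=1,\qquad w'+w=\phi,\qquad U'=-w,\qquad\LL U=-\phi .
\end{equation}
In particular, $w$ is non-increasing and $U$ is a strictly decreasing $\mathcal C^2$-function.

\subsubsection{Several steps}
For $R$ written in increasing order $\rho_1\le\dots\le\rho_n$, put
\begin{gather*}
\phi_R:=T_{\rho_n}\cdots T_{\rho_1}0,\qquad w_R:=w[\phi_R],\qquad U_R:=U[\phi_R],\\
\beta_R:=\inf\{x\ge0:\phi_R(x)<1\}.
\end{gather*}
We use the same notation for the empty multiset, with $\phi_\emptyset=0$. Note that $w_R=1$ on $[0,\beta_R]$. An interchange argument shows that the increasing order gives the largest function.

\begin{lem}\label{l:exchange}
Let $R'$ be obtained from $R$ by removing one element $\rho$. Then $\phi_R\ge T_\rho\phi_{R'}$ and $\phi_R\ge\phi_{R'}$.
\end{lem}
\begin{proof}
For $a\le c$ we have
\[
c\,T_a\phi=\min\{c,ac\,U[\phi]\}\ge\min\{a,ac\,U[\phi]\}=a\,T_c\phi .
\]
By \eqref{e:U} this gives $c\,U[T_a\phi]\ge a\,U[T_c\phi]$, and so $T_cT_a\phi\ge T_aT_c\phi$. Sorting by adjacent transpositions shows that $\phi_R$ dominates the composition in any other order. Applying $T_\rho$ last gives the first claim. Applying it first and using $T_\rho0\ge0$ gives the second.
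\end{proof}

The next lemma contains the lower bounds.

\begin{lem}\label{l:ladder}
In the $\varepsilon$-ladder, labelled as in Definition~\ref{d:ladder}, let $R_k=\{\rho_1,\dots,\rho_k\}$. For $1\le k\le n$ and $x\ge0$,
\[
\liminf_{\varepsilon\to0}u(x,k)\ge w_{R_k}(x),\qquad\liminf_{\varepsilon\to0}b_k\ge\beta_{R_k}.
\]
\end{lem}
\begin{proof}
Let $v_0(x):=e^{-(1+\varepsilon)x}$. For $k\ge1$ define $\psi_k$ and $v_k$ by
\begin{gather*}
\psi_k(x):=\rho_k\int_0^\infty e^{-\varepsilon s}v_{k-1}(x+s)\md s,\\
v_k'+(1+\varepsilon)v_k=\min\{1+\varepsilon,\psi_k\},\qquad v_k(0)=1 .
\end{gather*}
As for \eqref{e:ode}, induction shows that $v_k$ is a non-increasing $\mathcal C^1$-function with values in $[0,1]$. It equals $1$ on the initial interval where $\psi_k\ge1+\varepsilon$.

Let $\kappa:=\varepsilon(1+\varepsilon)$, so that $\LL-\kappa=(\partial_x-\varepsilon)(\partial_x+1+\varepsilon)$. Then $(\LL-\kappa)v_0=0$. Where $\psi_k<1+\varepsilon$ we have
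\[
(\LL-\kappa)v_k=\psi_k'-\varepsilon\psi_k=-\rho_kv_{k-1}.
\]
Inside the initial interval, the monotonicity of $v_{k-1}$ gives
\[
(\LL-\kappa)v_k=-\kappa\ge-\varepsilon\psi_k\ge-\rho_kv_{k-1}.
\]
Since $\varepsilon+\eta\le\kappa$, it follows that, except at finitely many points,
\[
\LL v_k-\varepsilon v_k+(\rho_k+\varepsilon)v_{k-1}\ge0,\qquad\LL v_0-(\varepsilon+\eta)v_0+\eta v_n\ge0 .
\]
This is the inequality $(\LL+G)v\ge0$. By It\^o's formula for $\mathcal C^1$, piecewise $\mathcal C^2$ functions, $D_tv_{J_t}(X_t)$ stopped at $\tau_0$ is a local submartingale. It is dominated by $\sup_tD_t$. Hence $v_k(x)\le\E_{x,k}[D_{\tau\wedge t}]$ for every $\tau\le\tau_0$. Letting $t\to\infty$ gives $v_k\le u(\cdot,k)$.

Now let $\varepsilon\to0$. We have $v_0\to w_\emptyset$. If $\liminf v_{k-1}\ge w_{R_{k-1}}$, then Fatou's lemma gives $\liminf\psi_k\ge\rho_kU_{R_{k-1}}$. Applied to the integral form of the equation for $v_k$, it then gives $\liminf v_k\ge w_{R_k}$. This proves the first claim.

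If $x<\beta_{R_k}$, then $\rho_kU_{R_{k-1}}(x)>1$. For small $\varepsilon$ we get $\psi_k(x)>1+\varepsilon$, so $u(x,k)\ge v_k(x)=1$ and $b_k\ge x$.
\end{proof}

We turn to the upper bounds and return to the labelling \eqref{e:order}. The first bound is achieved by a strategy which uses the intensities only through this ranking.

\begin{lem}\label{l:value}
For a model in $\M(R)$, let $c_k:=\beta_{R_k}$ at the negative regime $k$ and $c_j:=0$ at all other regimes. Then $V^{Y^c}(x,i)\le U_R(x)$ for all $x\ge0$ and $i\in\mathcal S$.
\end{lem}
\begin{proof}
By Lemma~\ref{l:exchange}, the quantities $\phi_{R_k}$, $U_{R_k}$ and $\beta_{R_k}$ are non-decreasing in $k$. Let $F(x,\cdot):=\langle a\rangle$ with $a_k=U_{R_k}(x)$. Then $0\le F\le U_R$, and $F$ is $\mathcal C^2$ in $x$. By Lemma~\ref{l:average} and \eqref{e:ode},
\begin{equation}\label{e:slope}
F'(x,j)=-1\qquad\text{for }0\le x\le c_j .
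\end{equation}
We claim that $(\LL+G)F(x,j)\le0$ for $x\ge c_j$. If $\delta_j\ge0$, both terms are non-positive. At the negative regime $k$, Lemma~\ref{l:average} gives
\[
(\LL+G)F(x,k)\le-\phi_{R_k}(x)+\rho_kU_{R_{k-1}}(x).
\]
For $x>c_k$, Lemma~\ref{l:exchange} yields $1>\phi_{R_k}(x)\ge\min\{1,\rho_kU_{R_{k-1}}(x)\}$. So the right-hand side is non-positive. The case $x=c_k$ follows by continuity.

Let $Z:=X+Y^c$, so that $Z_t\ge c_{J_t}$, and consider
\[
D_tF(Z_t,J_t)+\int_{[0,t]}D_s\md Y^c_s .
\]
The continuous part of $Y^c$ grows only when $Z_t=c_{J_t}$. Jumps of $Y^c$ occur only at time $0$ and at switching times, and they lift the surplus exactly to the barrier of the current regime. By \eqref{e:slope}, the terms due to $Y^c$ in It\^o's formula therefore cancel the integral. The process is thus a non-negative local supermartingale starting at $F(x,i)$. Fatou's lemma gives $V^{Y^c}(x,i)\le F(x,i)$.
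\end{proof}

To bound the barrier sharply we need to bound the derivative of $V$, and this requires a different comparison function. Given $\rho>0$, we write $\phi_k,w_k,U_k,\beta_k$ for the quantities belonging to $k$ copies of $\rho$, and we put $w_{-1}:=0$. All of them are non-decreasing in $k$. Differentiating \eqref{e:ode} gives
\begin{equation}\label{e:Lw}
\LL w_k(x)=-\rho\,w_{k-1}(x)\one_{\{x>\beta_k\}},\qquad x\ne\beta_k,\ k\ge0 .
\end{equation}

\begin{lem}\label{l:marginal}
If all rates are at least $-\rho$, then $u(\cdot,k)\le w_k$ and $b_k\le\beta_k$ for $1\le k\le n$.
\end{lem}
\begin{proof}
We use induction on $k$. Assume the claim for all $l<k$; for $k=1$ there is nothing to assume. Put $H:=h/h(k)$ and
\[
f(x,j):=w_{k-1}(x)+H(j)\big(w_k(x)-w_{k-1}(x)\big)\ge0 .
\]
Let $\tau$ be the first time $t$ at which one of the following holds:
\[
\text{(i) }X_t=0;\qquad\text{(ii) }J_t\in\{1,\dots,k-1\};\qquad\text{(iii) }H(J_t)\ge1\text{ and }X_t\le\beta_k .
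\]
On $\{\tau<\infty\}$ we have $f\ge u$ at $(X_\tau,J_\tau)$. Indeed, $f=1$ in case (i), $f\ge w_{k-1}\ge u$ in case (ii) by the induction hypothesis, and $f\ge w_k=1$ in case (iii).

Consider a state $(x,j)$ visited before $\tau$. Since $GH\le0$, we have $Gf(x,j)\le-\delta_jw_{k-1}(x)$.

\underline{Case 1:} $H(j)\ge1$. Then $x>\beta_k\ge\beta_{k-1}$, and \eqref{e:Lw} gives
\[
\LL f=-\rho w_{k-1}-\rho\,(H(j)-1)(w_{k-1}-w_{k-2})\le-\rho w_{k-1}.
\]
As $-\delta_j\le\rho$, we get $(\LL+G)f\le0$.

\underline{Case 2:} $H(j)<1$. By \eqref{e:order}, $j$ is not one of $k,\dots,n$. By (ii), it is not one of $1,\dots,k-1$. Hence $\delta_j\ge0$ and $Gf\le0$. Moreover, $f(\cdot,j)$ is a convex combination of $w_{k-1}$ and $w_k$, so $\LL f\le0$ except at two points.

Thus $D_tf(X_t,J_t)$ stopped at $\tau$ is a non-negative local supermartingale. Proposition~\ref{p:basic}(b) and Fatou's lemma give
\[
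u(x,k)\le\E_{x,k}[D_\tau f(X_\tau,J_\tau);\tau<\infty]\le f(x,k)=w_k(x).
\]
Since $w_k<1$ on $(\beta_k,\infty)$, we conclude that $b_k\le\beta_k$.
\end{proof}

The three lemmas combine to our main result.

\begin{thm}\label{t:main}
\begin{enumerate}
\item[(a)] For every $R$ and every $x\ge0$,
\[
\sup_{\M(R)}\max_iV(x,i)=U_R(x).
\]
The $\varepsilon$-ladders, started in regime $n$, approach the supremum for all $x$ at once.
\item[(b)] Let $\rho>0$. Consider all models with $n$ negative regimes and all rates at least $-\rho$. Let $b_{(1)}\le\dots\le b_{(n)}$ be the ordered optimal barriers of the negative regimes. Then
\[
\sup b_{(k)}=\beta_k,\qquad1\le k\le n .
\]
The $\varepsilon$-ladders with $\rho_1=\dots=\rho_n=\rho$ approach these $n$ suprema at once.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Lemma~\ref{l:value} gives the upper bound. Along the ladders, Lemma~\ref{l:ladder}, Proposition~\ref{p:basic}(c) and Fatou's lemma give $\liminf V(x,n)\ge U_R(x)$.

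(b) By Lemma~\ref{l:marginal}, at least $k$ of the barriers are at most $\beta_k$. Along the ladders, $b_{(k)}\ge\min_{l\ge k}b_l$. The lower limit of this minimum is at least $\beta_k$ by Lemma~\ref{l:ladder}.
\end{proof}

\begin{cor}\label{c:one}
In the original units, fix $\delta_1<0$ and let $\rho:=\sigma^2|\delta_1|/(2\mu^2)$. Over all models whose only negative regime is regime $1$, with rate $\delta_1$,
\begin{gather*}
\sup b_1=\frac{\sigma^2}{2\mu}\ln^+\rho,\qquad\sup V^0(0,1)=\frac{\sigma^2}{2\mu}(1+\rho),\\
\sup V(0,1)=\frac{\sigma^2}{2\mu}\big(1+\min\{1,\rho\}+\ln^+\rho\big).
\end{gather*}
The minimal-amount strategy is optimal in all these models if and only if $\delta_1\ge-2\mu^2/\sigma^2$. The same statements hold within the two-state models of \cite{ek}.
\end{cor}
\begin{proof}
In normalised units $\phi_1=\min\{1,\rho e^{-x}\}$, $\beta_1=\ln^+\rho$ and $U_1(0)=1+\int_0^\infty\phi_1$. Apply Theorems~\ref{t:minimal} and~\ref{t:main}. The ladders have two states.
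\end{proof}

\begin{rem}\label{r:open}
Let $\rho=\max R$. Since $b_i\le V(0,i)$, Lemma~\ref{l:ladder} and Theorem~\ref{t:main} give
\[
\beta_R\le\sup_{\M(R)}\max_ib_i\le\min\{U_R(0),\beta_n\}.
\]
The two sides agree when the elements of $R$ are equal. We do not know whether the left inequality is always an equality.
\end{rem}

\subsection{Many negative regimes}
Fix $\rho>0$. By Theorem~\ref{t:main} and the monotonicity of $T_\rho$ in $\rho$, the numbers $\beta_n$ and $U_n(0)$ are the worst-case barrier and cost for $n$ negative regimes with rates at least $-\rho$. The worst-case cost of the minimal-amount strategy is $\sum_{k\le n}C_k\rho^k$. For $\rho>1/4$ this sum is of order $(4\rho)^nn^{-3/2}$. Optimal control reduces the growth to a linear one.

\begin{thm}\label{t:growth}
If $\rho\le1/4$, then $\beta_n=0$ and $U_n(0)\le2$ for all $n$. If $\rho>1/4$, let
\[
\gamma:=\min_{0<s<1}\frac1s\ln\frac{\rho}{s(1-s)}>0
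\]
and let $\theta$ be the minimiser. Then, as $n\to\infty$, both $\beta_n$ and $U_n(0)$ equal
\[
\gamma n-\frac3{2\theta}\ln n+O(1).
\]
\end{thm}

The logarithmic term is the correction discovered by Bramson \cite{br}. For a related free boundary problem in continuous time it was proved by Berestycki et al.\ \cite{bpt}. Our upper bound adapts the standard first-moment argument for branching random walks, see Mallein \cite{mal}.

\begin{proof}
Recall that $\sum_kC_k4^{-k}=2$. For $\rho\le1/4$, condition \eqref{e:catalan} therefore holds, and Theorems~\ref{t:minimal} and~\ref{t:main} give $U_n(0)=\sum_{k\le n}C_k\rho^k\le2$. Hence $\rho U_{n-1}(0)<1$ and $\beta_n=0$.

Let $\rho>1/4$ and put $\ell_n:=\gamma n-\frac3{2\theta}\ln(n+1)$. Constants $K,K'$ depend only on $\rho$. Extend every $\phi_k$ by $1$ on $(-\infty,0)$, and let $\nu({\rm d}z):=\rho\min\{1,e^{-z}\}\md z$ on $\mathbb R$. By \eqref{e:U},
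\begin{equation}\label{e:conv}
\phi_k(x)=\min\Big\{1,\int\phi_{k-1}(x-z)\,\nu({\rm d}z)\Big\},\qquad x\ge0,\ k\ge1 .
\end{equation}
We have $\int e^{sz}\nu({\rm d}z)=\rho/(s(1-s))$ for $0<s<1$. By the choice of $\theta$, the measure $e^{\theta(z-\gamma)}\nu({\rm d}z)$ is a probability law with mean $\gamma$. Since $\beta_n\le U_n(0)$, it suffices to bound $\beta_n$ from below and $U_n(0)$ from above.

\underline{Lower bound.} Consider a branching random walk started at $0$ whose displacements form a Poisson process with intensity $\nu$. Let $M_n$ be its maximum in generation $n$ and $q_n(x):=\PP(M_n>x)$. Then $q_0=\phi_0$ and
\[
q_n(x)=1-\exp\Big(-\int q_{n-1}(x-z)\,\nu({\rm d}z)\Big).
\]
So $q_n\le\phi_n$ by induction.

Proposition~\ref{p:aidekon} applies to the displacements $\xi=\theta(\gamma-z)$. Its first three conditions follow from the choice of $\theta$. Each of the two sums in the remaining condition is a Poisson sum of a function $f\ge0$ with $\int(f+f^p)\md\nu<\infty$ for $1<p<1/\theta$, so it has a moment of order greater than one. Hence $M_n-\ell_n$ is tight.

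Thus there is $K$ such that $\phi_n\ge1/2$ on $(-\infty,\ell_n-K]$ for all $n$. For $0\le x\le\ell_n-K-2/\rho$ we obtain $\rho U_n(x)\ge\rho\int_x^\infty\phi_n\ge1$. Therefore $\beta_{n+1}\ge\ell_n-K-2/\rho$.

\underline{Upper bound.} Choose $K$ with $\ell_k+K\ge0$ for all $k\ge0$, and let $y\ge1$. Let $S$ be the centred random walk with steps $z-\gamma$, where $z$ has the law $e^{\theta(z-\gamma)}\nu({\rm d}z)$. Put
\[
a_j:=\frac3{2\theta}\ln\frac{n+1}{n+1-j},\qquad N:=\inf\{1\le j\le n:S_j>y-a_j\}.
\]
Start from $\phi_n(\ell_n+K+y)$. Bound $\phi_k$ by the integral in \eqref{e:conv} as long as its argument is at least $\ell_k+K$, and by $1$ otherwise. As $\phi_0$ vanishes on $[0,\infty)$, this gives
\[
\phi_n(\ell_n+K+y)\le\sum_{j=1}^n\E[e^{-\theta S_j};N=j].
\]
Let $l:=\lfloor j/3\rfloor$. On $\{N=j\}$ we have, for $1\le i\le l$,
\[
S_i\le y\qquad\text{and}\qquad S_j-S_{j-i}\ge a_{j-i}-a_j\ge-\frac3{2\theta}\ln(1+i).
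\]
The first condition involves only the first $l$ steps, and the second only the last $l$ steps. By Proposition~\ref{p:walk}(a) and (b), their joint probability is at most $K'y/j$. Condition on these $2l$ steps and apply Proposition~\ref{p:walk}(c) to the remaining ones. Summing over unit intervals shows that the conditional expectation of $e^{-\theta S_j}\one_{\{S_j>y-a_j\}}$ is at most $K'j^{-1/2}e^{-\theta(y-a_j)}$. Consequently,
\[
\phi_n(\ell_n+K+y)\le(K')^2\,ye^{-\theta y}\sum_{j=1}^n\Big(\frac1j+\frac1{n+1-j}\Big)^{3/2}.
\]
The sum is bounded in $n$. Hence $U_n(0)=1+\int_0^\infty\phi_n\le\ell_n+O(1)$.
\end{proof}

\begin{ex}\label{ex}
Take $\mu=0.05$, $\sigma=0.45$ and $\delta_1=-0.56$ in the original units, as in the example of \cite{ek}. The other parameters chosen there lead to the barrier $1.4248$. Here $\sigma^2/(2\mu)=2.025$ and $\rho=22.68$. By Corollary~\ref{c:one}, over all choices of the intensities and of the non-negative regimes,
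\[
\sup b_1\approx6.32,\qquad\sup V(0,1)\approx10.37,\qquad\sup V^0(0,1)\approx47.95 .
\]
Now allow a second negative regime with the same floor. In normalised units $U_1(\ln\rho+s)=(2+s)e^{-s}$ for $s\ge0$. So $\beta_2=\ln\rho+s$, where $\rho(2+s)e^{-s}=1$. This gives $s\approx5.08$, and the worst-case barrier rises to about $16.6$ in the original units.

For $n$ equal rates, condition \eqref{e:catalan} reads $\rho\le1$, $\rho\le(\sqrt5-1)/2$ and $\rho\le1/2$ for $n=1,2,3$. The threshold decreases to $1/4$ as $n\to\infty$. For the present surplus, a single negative regime can therefore make early injections profitable only if its rate is below $-2\mu^2/\sigma^2\approx-2.47\%$. If all rates are at least $-\mu^2/(2\sigma^2)\approx-0.617\%$, no number of regimes can do so.
\end{ex}

\appendix
\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{p:basic}]
(a) Let $d:=\max_j|\delta_j|$. The total variation of $D$ is at most $d\int_0^\infty D_t\md t$, which has mean $d\,h(i)$. So $\sup_tD_t$ is integrable and $D_t$ converges. The limit is $0$ because $\int_0^\infty D_t\md t<\infty$.

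Clearly $u(0,i)=1$. The function $u(\cdot,i)$ is non-increasing because $\tau_0=\tau_0(x)$ increases with $x$. For $x<x'$, replace a stopping time $\tau\le\tau_0(x')$ by $\tau\wedge\tau_0(x)$. This gives
\[
0\le u(x,i)-u(x',i)\le d\int_0^\infty P_i(t)\,\PP\big(\tau_0(x)<t\le\tau_0(x')\big)\md t .
\]
The running minimum of $X$ has a continuous law at each $t>0$, so $u(\cdot,i)$ is continuous. Finally, $u\le u^0\to0$ as $x\to\infty$ by dominated convergence.

(b) The process $D_{t\wedge\tau_0}$ is continuous on the compact time interval $[0,\infty]$ and has an integrable supremum. By the general theory of optimal stopping \cite[Section 2]{ps}, the value process of the minimisation problem is a submartingale, and it is optimal to stop when this process first meets the cost. By the Markov property, the value process is $D_tu(X_t,J_t)$ stopped at $\tau_0$. Optional sampling gives (b). Moreover, the time $\inf\{t:X_t\le b_{J_t}\}$ attains $u$.

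(c) For admissible $Y$ and $y>0$, let $\tau^y:=\inf\{t:Y_t\ge y\}$. A change of variables gives
\[
\int_{[0,\infty)}D_t\md Y_t=\int_0^\infty D_{\tau^y}\md y .
\]
Admissibility implies $\tau^y\le\inf\{t:X_t+y\le0\}$. Thus $V^Y(x,i)\ge\int_0^\infty u(x+y,i)\md y$.

For $Y=Y^c$ and $y<y'$ we have $\tau^y\le\inf\{t:X_t+y\le c_{J_t}\}\le\tau^{y'}$. On each path, the first inequality is therefore an equality for all but countably many $y$. The choices $c=b$ and $c=0$ give the optimality of $Y^b$ and the two formulas.

Let $\delta_i\ge0$ and $x>0$. Apply (b) with $\tau$ the minimum of $1$, $\tau_0$ and the first switching time. Then $D_\tau\le1$, and $X_\tau>\max_jb_j$ with positive probability. So $u(x,i)<1$, and $b_i=0$.
\end{proof}

The following known results are used only in Theorem~\ref{t:growth}. The first is due to A\"id\'ekon \cite[Theorem 1.1]{aid}.

\begin{prop}\label{p:aidekon}
Consider a non-lattice branching random walk which survives almost surely and has more than one child on average, possibly infinitely many. Suppose that the displacements $\xi$ of the first generation satisfy
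\[
\E\sum e^{-\xi}=1,\qquad\E\sum\xi e^{-\xi}=0,\qquad\E\sum\xi^2e^{-\xi}<\infty .
\]
Suppose also that $\Sigma:=\sum e^{-\xi}$ and $\tilde\Sigma:=\sum\xi^+e^{-\xi}$ satisfy $\E[\Sigma(\ln^+\Sigma)^2+\tilde\Sigma\ln^+\tilde\Sigma]<\infty$. Then the minimum of generation $n$, centred by $\frac32\ln n$, converges in law.
\end{prop}

Parts (a) and (b) of the second result are in Pemantle and Peres \cite[Section 3]{pp}. Part (c) is the classical concentration bound, see Petrov \cite[Chapter 2]{pet}.

\begin{prop}\label{p:walk}
Let $S$ be a centred random walk with finite positive variance, and let $a>0$. There is $K$ such that for all $l\ge1$:
\begin{enumerate}
\item[(a)] $\PP(S_i\le y\text{ for all }i\le l)\le Ky/\sqrt l$ for every $y\ge1$;
\item[(b)] $\PP(S_i\ge-a\ln(1+i)\text{ for all }i\le l)\le K/\sqrt l$;
\item[(c)] $\PP(z\le S_l\le z+1)\le K/\sqrt l$ for every $z\in\mathbb R$.
\end{enumerate}
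\end{prop}

\end{document}
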